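# Tight quantum decoupling beyond the critical rate: random Choi states and explicit channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Cheng and Yao obtained achievable error exponents for decoupling, state merging, entanglement distillation and quantum communication. Beyond a critical rate these exponents follow a straight line, whose optimality was left open. We prove converse bounds that meet this line far beyond the critical rate.

For the Choi state of a random channel with large output dimension $d=2^j$, whose input and environment dimensions tend to infinity at aspect ratio $c$, the critical discard rate is bounded independently of $d$. Nevertheless, with probability tending to one, no unitary improves on their standard decoupling exponent up to rate $\frac{c}{1+c}\log d-\frac12$, while Clifford unitaries improve on it from $\frac{c}{1+c}\log d+\frac12$ onward. The converse applies to every state that commutes with its reference marginal and satisfies three single-letter conditions. It extends to one-way state merging with unlimited borrowed entanglement.

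We also construct, for every $\varepsilon>0$, a channel whose quantum communication exponent equals their bound at all rates above $\varepsilon\log d$, although its critical rate exceeds $(1-\varepsilon)\log d$.

## I. Introduction

In standard decoupling, one applies a unitary to the $A$ part of $\rho_{AE}^{\otimes n}$ and discards $nR$ qubits. The remaining qubits should be maximally mixed and independent of $E^n$. Write $d=|A|$ and $r=\log d-2R$. Berta, Cheng and Yao [1] showed that Haar-random unitaries achieve the relative entropy error exponent

$$\mathcal E_{\rm rc}(r)=\max_{0\le s\le1}s\big(\widetilde H_{1+s}(A|E)_\rho-r\big).\tag{1}$$

They deduced corresponding exponents for state merging, entanglement distillation and quantum communication.

Their converse has the same form with all $s\ge0$ allowed. The two bounds separate at the critical rate, beyond which (1) is the straight line $\widetilde H_2(A|E)_\rho-r$. They ask what the exponent is in this regime, and whether combinatorial effects govern it as in classical coding.

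We show that (1) can remain optimal on a range arbitrarily longer than the one covered by their converse. For random high-dimensional Choi states, we locate the end of this range to within one qubit per copy. Beyond that point a minimum-distance construction beats (1). Between the critical rate and the end of our converse range, the $n$-shot bound of [1] is within a factor $400$ of the error of the best unitary, for all large $n$. Table I lists the main examples.

| Task | State or channel | Range up to the critical rate | Range where (1) is optimal |
|---|---|---|---|
| Standard decoupling, best unitary | Random Choi state, large $d$ | $R\le O_c(1)$ | $R\le\frac c{1+c}\log d-\frac12$ |
| One-way state merging | Random Pauli eigenspace, $d\ge2^{26}$ | No rate with positive exponent | All $r\ge0$ |
| Quantum communication, one-way distillation | Parity measurement, fixed $L$, large $d$ | $r\ge\frac L{L+1}\log d+O_L(1)$ | $r\ge\frac1{L+1}\log d+O_L(1)$ |

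*Table I. See Theorem 5, Corollary 8 and Theorem 9. In the last two rows the error is purified distance, so the exponent is half of (1).*

*Relation to previous work.* Cheng, Gao, Li and Qiu [2] determined the trace-distance exponent of Haar decoupling, and Shteyner, Gangwar and Gour [3] computed Haar-averaged $\chi^2$-divergences. These ensemble averages do not bound the error of the best unitary from below. For privacy amplification, Li, Yao and Hayashi [4] showed that neither of the two analogous bounds is tight in general beyond the critical rate. For the quantum erasure channel, the bounds of Mao and Fang [5] remain separated there.

The closest precedent is classical. Barg and McGregor [6] proved that random coding is optimal on an interval just below the critical rate for a range of binary symmetric channels.

Several ingredients adapt known ideas:

- Splitting the block in two follows the straight-line argument of Shannon, Gallager and Berlekamp [7].
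- Averaging over subsets of copies is the binomial-moment method from error detection [8, 9].
- Our third-moment estimate uses row and column bounds in the style of [10].
- Section V compares channels through a quadratic divergence, as in the theory of less noisy channels [11, 12].
- Theorem 4 is a Gilbert–Varshamov expurgation, as used for quantum channels in [13].

*Outline.* Section II fixes notation. Section III treats decoupling, Section IV state merging, and Section V distillation and communication. Section VI discusses limitations. Three auxiliary lemmas are proved in the appendix.

## II. Preliminaries

### A. Notation

Logarithms are to base two, all spaces are finite dimensional, and $d=|A|$ is a power of two. We write $F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1$ and $P=\sqrt{1-F^2}$. Maximally mixed states are denoted by $\pi$, and maximally entangled states by $\Phi$. The letter $W$ ranges over Hermitian Pauli strings.

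We restrict $E$ to the support of $\rho_E$ and assume throughout that

$$[\rho_{AE},\,I_A\otimes\rho_E]=0.\tag{2}$$

This holds if $E$ is classical. It also holds for the Choi state of any channel with output $A$.

A *tracial algebra* is a direct sum of matrix algebras with a trace $\tau=\sum_jt_j\operatorname{Tr}_j$, where $t_j>0$ and $\tau(I)=1$. Its *density* is $\bigoplus_jt_jI$, and $\|Z\|_2^2=\tau(Z^*Z)$. On $A$ we use the normalized trace. On $E$ we use the commutant of $\rho_E$, with $\tau=\operatorname{Tr}(\rho_E\,\cdot)$. Tensor products carry the product trace.

If a completely positive map $\Gamma$ into a tracial algebra has Kraus rank $n_j$ in block $j$, its *weighted rank* is

$$\operatorname{rk}\Gamma=\sum_jt_jn_j.$$

Put $Y=d\,\rho_E^{-1}\rho_{AE}$ and $\mu=\tau(Y^2)$. The sandwiched conditional entropies and the critical rate are

$$H_{1+s}:=\widetilde H_{1+s}(A|E)_\rho=\log d-\tfrac1s\log\tau(Y^{1+s}),\qquad r_c:=\tfrac{\rm d}{{\rm d}s}\,sH_{1+s}\big|_{s=1}=\log d-\frac{\tau(Y^2\log Y)}{\mu}.\tag{3}$$

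The critical discard rate is $R_c=\frac12(\log d-r_c)\le\frac12\log\|Y\|$.

### B. Error exponents

Let $0<R<\log d$ and $r=\log d-2R$. Decompose $A^n=A_1A_2$ with $|A_2|=2^{\lfloor nR\rfloor}$, and define

$$\epsilon_n(R)=\min_UD\big(\operatorname{Tr}_{A_2}U\rho_{AE}^{\otimes n}U^*\,\big\|\,\pi_{A_1}\otimes\rho_E^{\otimes n}\big).$$

For state merging, Bob holds a system $B$ that purifies $\rho_{AE}$, and $E$ is the reference. Let $P_n(r)$ be the infimum of the purified-distance error over one-way protocols with net entanglement gain at least $nr$. Such a protocol consumes a maximally entangled state of any Schmidt rank $K_0$ and returns one of rank $K_1\ge2^{nr}K_0$.

The exponents are $\mathcal E^{\rm dec}(R)=\liminf-\frac1n\log\epsilon_n(R)$ and $\mathcal E^{\rm merg}(r)=\liminf-\frac1n\log P_n(r)$.

Theorem 3 of [1] gives $\mathcal E^{\rm dec}(R)\ge\mathcal E_{\rm rc}(r)$ and, at $s=1$,

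$$\epsilon_n(R)\le\bar\epsilon_n(R):=\frac2{\ln2}\,\frac{|A_1|}{|A_2|}\,2^{-nH_2}.\tag{4}$$

Teleporting $A_2$ to Bob and applying Uhlmann's theorem turns decoupling into one-way merging [14]. Since $D\ge-2\log F$, this gives

$$P_n(r)^2\le(\ln2)\,\epsilon_n(R).\tag{5}$$

Let $\mathcal E_{\rm sp}(r)=\sup_{s\ge0}s(H_{1+s}-r)$. For $r>0$ and $H(A|E)_\rho>0$, the merging converse of [1, Sec. IV] completes the chain

$$\mathcal E_{\rm rc}(r)\le\mathcal E^{\rm dec}(R)\le2\mathcal E^{\rm merg}(r)\le\mathcal E_{\rm sp}(r).\tag{6}$$

The two ends agree for $r\ge r_c$. For $r\le r_c$ we have $\mathcal E_{\rm rc}(r)=H_2-r$.

## III. Quantum information decoupling

### A. Converse bound beyond the critical rate

Choose a Hermitian orthonormal basis $x_0=I,x_1,\dots,x_k$ of the space $\{\operatorname{Tr}_A(Z_AY)\}$, so that $k<d^2$. Then

$$Y=\sum_{a=0}^kY_a\otimes x_a,\qquad Y_a=Y_a^*,\qquad Y_0=d\rho_A.$$

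Set $\chi_0=\tau(Y_0^2)\ge1$ and $\chi=\sum_{a\ge1}\tau(Y_a^2)$, so that $\mu=\chi_0+\chi$.

For $b\ge1$, let $N_b$ be the Hermitian matrix $[\tau(x_ax_bx_c)]_{a,c=1}^k$, and put $\kappa=\|\sum_bN_b^2\|$. This number does not depend on the basis.

For $0<p<1$, define two maps on operators on $A$,

$$\mathcal K_0(J)=Y_0JY_0,\qquad\mathcal K_1(J)=Y_0JY_0+\frac1p\sum_{a\ge1}Y_aJY_a,$$

and the numbers

$$w=\frac{p\chi_0+\chi}{\mu},\qquad r_1=\log d-w\log\Big(\chi_0+\frac\chi p\Big)-(1-w)\log\chi_0,\qquad R_1=\frac{\log d-r_1}2.\tag{7}$$

**Definition 1.** A state satisfying (2) is *regular*, with parameters $1\le\lambda<d$ and $0<p<1$, if:

- **(R1)** $Y\le\lambda I$, $\ Y_0\ge I/\lambda$ and $\chi\ge1/\lambda$;
- **(R2)** $\mathcal K_1$ is positive semidefinite for the Hilbert–Schmidt inner product;
- **(R3)** $H_2-r_1>w\log\max\{d,\kappa\}+\log(16\lambda^8)$.

Informally, (R2) says that the second moments of $\rho$ resemble those of a source that leaks heavily with probability $p$ and otherwise leaks nothing. Such a source has the much lower critical rate $r_1$. Condition (R3) ensures that second moments control the error. In our examples $\lambda$ and $\kappa$ are bounded and $p$ is of order $d^{-2}$, so (R3) holds for large $d$.

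**Theorem 2.** Let $\rho_{AE}$ be regular, let $r_1<r<r_c$, and let $g_n=nr+o(n)$. For all sufficiently large $n$, the following holds. If $\mathcal T$ is any channel from $A^n$ into any tracial algebra with density $\sigma_C$, and $\operatorname{rk}\mathcal T\le2^{-g_n}$, then

$$\delta:=1-F\big(\mathcal T(\rho_{AE}^{\otimes n}),\,\sigma_C\otimes\rho_E^{\otimes n}\big)\ge\frac1{400}\,2^{g_n-nH_2}.$$

**Proof.** Put $v=2^{g_n-nH_2}$. We may assume $\delta\le v$. All error terms below are independent of $\mathcal T$.

The map $\Lambda=d^{-n}\sigma_C^{-1}\mathcal T$ is completely positive and preserves $\tau$. The output state equals $(\sigma_C\otimes\rho_E^{\otimes n})f$, where $f=\Lambda(Y^{\otimes n})$. By Lemma 11, every Hermitian $\xi$ in the output algebra satisfies

$$\big[\tau\big(\xi(f-1)\big)\big]^2\le4\delta\,\tau\big(\xi^2(f+1)\big).\tag{8}$$

We will construct a $\xi$ for which (8) gives the claim.

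**Step 1: splitting the block.** Choose $0<\eta<r-r_1$ smaller than the slack in (R3). Define $\zeta\in(0,1)$ by

$$r=(1-\zeta)r_c+\zeta(r_1+\eta).$$

The second block consists of the last $\ell=\lfloor\zeta n\rfloor$ copies, and the first of the other $n_1=n-\ell$.

Write $Y=\sum_iy_i\Pi_i$ over its nonzero eigenvalues, and let $\nu(i)=y_i^2\tau(\Pi_i)/\mu$. Grouping strings of indices by type gives $Y^{\otimes n_1}=\sum_ty_t\Pi_t$. Put $m_t=y_t\tau(\Pi_t)$. The $\nu^{\otimes n_1}$-probability of type $t$ is then $y_tm_t/\mu^{n_1}$.

Call $t$ *typical* if this probability is at least $2^{-\sqrt n}$. Typical types have total probability $1-o(1)$ and converge uniformly to $\nu$. From now on $t$ ranges over typical types. By (3),

$$\sum_ty_tm_t=(1-o(1))\mu^{n_1},\qquad y_t=2^{n_1(\log d-r_c)+o(n)},\qquad m_t=2^{-n_1(H_2-r_c)+o(n)}.\tag{9}$$

Let $m_*=\min_tm_t$ and define

$$\beta:=400\lambda^{6\ell}\,\frac v{m_*}=\lambda^{6\ell}\,2^{-\ell(H_2-r_1-\eta)+o(n)}.\tag{10}$$

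By (R3), $\beta\le1$ for large $n$.

**Step 2: two truncations.** For $\mathbf a\in\{0,\dots,k\}^\ell$, write $Y_{\mathbf a}$ and $x_{\mathbf a}$ for the corresponding tensor products. Write $|\mathbf a|$ for the number of nonzero entries. Expanding the second block gives

$$f=\sum_{\mathbf a}f_{\mathbf a}\otimes x_{\mathbf a},\qquad f_{\mathbf a}=\Lambda(Y^{\otimes n_1}\otimes Y_{\mathbf a}).$$

Both truncations act only on $CE^{n_1}$, so they respect this expansion.

Let $Q_1=\{f_0\le4\}$ and $z=\tau(Q_1^\perp f_0)$. Then $\tau(Q_1^\perp)\le z/4$. Applying (8) to $\xi=Q_1^\perp$ gives $(3z/4)^2\le5\delta z$, so $z\le9v$.

By (R1), $Y\le\lambda^2Y_0\otimes I$, and hence $Q_1fQ_1\le4\lambda^{2\ell}$. Applying (8) to $\xi=Q_1(f-1)Q_1$ gives $\|\xi\|_2^2\le20\lambda^{2\ell}v$. Since the $x_{\mathbf a}$ are orthonormal,

$$V:=\sum_{\mathbf a\ne0}(Q_1f_{\mathbf a}Q_1)^2\quad\text{satisfies}\quad\tau(V)\le20\lambda^{2\ell}v.$$

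Set $Q=Q_1\{V\le\beta\}$, $\ c_{\mathbf a}=Qf_{\mathbf a}Q$ and $h=\sum_{\mathbf a\ne0}c_{\mathbf a}\otimes x_{\mathbf a}$. Then

$$c_0\le4,\qquad\sum_{\mathbf a\ne0}c_{\mathbf a}^2\le QVQ\le\beta,\qquad\|h\|_2^2\le20\lambda^{2\ell}v.\tag{11}$$

By Markov's inequality, the discarded mass satisfies

$$\tau(Q^\perp f_0)\le9v+\frac{80\lambda^{2\ell}v}\beta\le\frac{100\lambda^{2\ell}v}\beta=\tfrac14\lambda^{-4\ell}m_*.\tag{12}$$

**Step 3: the second moment.** Define completely positive maps on $A^\ell$ by

$$\Theta(Z)=Q\Lambda(Y^{\otimes n_1}\otimes Z)Q,\qquad\Gamma_t(Z)=Q\Lambda(y_t\Pi_t\otimes Z)Q,\qquad\Gamma=\sum_t\Gamma_t.$$

Then $\Theta-\Gamma$ is completely positive and $\Theta(Y_{\mathbf a})=c_{\mathbf a}$. In each block of $E^{n_1}$, inserting $\Pi_t$ multiplies Kraus ranks by at most the rank of $\Pi_t$ in that block. Therefore

$$\operatorname{rk}\Gamma_t\le2^{-g_n}d^{n_1}\tau(\Pi_t)=2^{-g_n}d^{n_1}m_t/y_t.\tag{13}$$

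Write $\tau(\Gamma_t(Z))=m_t\,\tau(J_tZ)$, where $0\le J_t\le I$. We have $m_t\,\tau((I-J_t)Y_0^{\otimes\ell})\le\tau(Q^\perp f_0)$. Thus (R1) and (12) give

$$\|I-J_t\|_2^2\le\tau(I-J_t)\le\tfrac14\lambda^{-3\ell}.\tag{14}$$

For $S\subseteq\{1,\dots,\ell\}$, define

$$q_S(J)=\sum_{\operatorname{supp}\mathbf a\subseteq S}p^{-|\mathbf a|}\tau(J^*Y_{\mathbf a}JY_{\mathbf a}),\qquad\langle\Gamma',\Gamma''\rangle_S=\sum_{\operatorname{supp}\mathbf a\subseteq S}p^{-|\mathbf a|}\tau\big(\Gamma'(Y_{\mathbf a})\Gamma''(Y_{\mathbf a})\big).$$

Here $q_S$ is the quadratic form of $\mathcal K_1^{\otimes S}\otimes\mathcal K_0^{\otimes S^c}$. It is positive semidefinite by (R2), and

$$q_S(I)=(\chi_0+\chi/p)^{|S|}\chi_0^{\ell-|S|}.$$

Let $X=Y-Y_0\otimes I$. Then $\|X\|\le\lambda$ and $\sum_{a\ge1}\tau(J^*Y_aJY_a)=\tau(J^*XJX)$. It follows that

$$\|\mathcal K_0\|\le\lambda^3\chi_0,\qquad\|\mathcal K_1\|\le\lambda^2(1+1/p)\le\lambda^3(\chi_0+\chi/p).$$

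By (14), $q_S(I-J_t)\le q_S(I)/4$. The triangle inequality for $\sqrt{q_S}$ then gives $q_S(J_t)\ge q_S(I)/4$. Lemma 12 and (13) yield

$$\langle\Gamma_t,\Gamma_t\rangle_S\ge\tfrac14\,2^{g_n}d^{-n}\,y_tm_t\,q_S(I).\tag{15}$$

Call $S$ *typical* if $\big||S|-w\ell\big|\le\ell^{2/3}$. For such $S$, (7) gives $q_S(I)=2^{\ell(\log d-r_1)+o(n)}$. By (9), the right side of (15) is $m_t2^{\ell\eta+o(n)}$, which exceeds $8m_t$ for large $n$.

Put $b=\langle\Gamma,\Gamma\rangle_S$. By Lemma 12, the pairing of any two completely positive maps is nonnegative. Hence

$$\langle\Theta,\Gamma\rangle_S\ge b\ge\sum_t\langle\Gamma_t,\Gamma_t\rangle_S\ge8\sum_tm_t.$$

The term $\mathbf a=0$ of $\langle\Theta,\Gamma\rangle_S$ is $\tau(c_0\Gamma(Y_0^{\otimes\ell}))\le4\sum_tm_t\le b/2$. Applying Cauchy–Schwarz to the remaining terms gives

$$\sum_{\mathbf a\ne0,\ \operatorname{supp}\mathbf a\subseteq S}p^{-|\mathbf a|}\|c_{\mathbf a}\|_2^2\ge\frac{(b/2)^2}b\ge\frac{1-o(1)}{16}\,2^{g_n}d^{-n}\mu^{n_1}q_S(I).\tag{16}$$

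Now let $\ell_0=w\ell+\ell^{2/3}$ and

$$\xi=\sum_{0<|\mathbf a|\le\ell_0}c_{\mathbf a}\otimes x_{\mathbf a}.$$

Multiply (16) by $p^{|S|}(1-p)^{\ell-|S|}$ and sum over typical $S$. On the left, the sets containing $\operatorname{supp}\mathbf a$ have total weight at most $p^{|\mathbf a|}$, so the sum is at most $\|\xi\|_2^2$. On the right,

$$p^{|S|}(1-p)^{\ell-|S|}q_S(I)=\mu^\ell w^{|S|}(1-w)^{\ell-|S|},$$

and these terms sum to $(1-o(1))\mu^\ell$. Since $\mu/d=2^{-H_2}$, we obtain

$$\|\xi\|_2^2\ge(1-o(1))\,v/16.\tag{17}$$

**Step 4: from the second moment to fidelity.** By Lemma 13, (11) and (17),

$$\frac{|\tau(\xi^2h)|^2}{\|\xi\|_2^4}\le O(1)\,(16\lambda^2)^\ell\,\beta\,\max\{d,\kappa\}^{\ell_0}.$$

This tends to zero by (10), (R3) and the choice of $\eta$. Since $\xi=Q\xi Q$ and $QfQ=c_0\otimes I+h$, for large $n$ we have

$$\tau\big(\xi(f-1)\big)=\|\xi\|_2^2,\qquad\tau\big(\xi^2(f+1)\big)\le6\|\xi\|_2^2.$$

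Now (8) gives $\|\xi\|_2^2\le24\delta$. With (17), we conclude that $\delta\ge(1-o(1))v/384\ge v/400$. ∎

**Corollary 3.** For a regular state, $\mathcal E^{\rm dec}(R)=\mathcal E_{\rm rc}(\log d-2R)$ whenever $R<R_1$. If $R_c<R<R_1$, then for all large $n$,

$$\bar\epsilon_n(R)/400\le\epsilon_n(R)\le\bar\epsilon_n(R).$$

**Proof.** The channel $\operatorname{Tr}_{A_2}U(\cdot)U^*$ has weighted rank $|A_2|/|A_1|$. For $R_c<R<R_1$, combine Theorem 2 with $D\ge\frac2{\ln2}(1-F)$ and (4). For $R\le R_c$, use (6), noting that $r_c\ge\log(d/\lambda)>0$. ∎

### B. Achievability bound from expurgation

The next theorem shows where optimality must end. Here $D_{\rm bin}$ denotes the binary relative entropy.

**Theorem 4.** Assume (2) and $w_0:=1-1/\mu>0$. If $w_0<u<(R-\frac12)/\log d$, then Clifford unitaries achieve

$$\mathcal E^{\rm dec}(R)\ge2R-\log d+H_2+D_{\rm bin}(u\|w_0).$$

In particular, (1) is strictly suboptimal when $R>\max\{R_c,\ w_0\log d+\frac12\}$.

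**Proof.** Expand $Y^{\otimes n}=\sum_WW\otimes\hat Y(W)$ and put $g(W)=\|\hat Y(W)\|_2^2$. The function $g$ is multiplicative over copies. For one copy, $g(I)=1$ and $\sum_Wg(W)=\mu$.

Let $|W|$ count the copies on which $W$ is nontrivial. Under the distribution $g/\mu^n$, it is binomial with parameter $w_0$. Hence

$$\sum_{|W|>un}g(W)\le\mu^n2^{-nD_{\rm bin}(u\|w_0)}.$$

For a Clifford unitary $U$, let $\mathcal W_U$ be the set of $W\ne I$ for which $UWU^*$ is trivial on $A_2$. With $f$ as in Theorem 2, the error of $U$ is

$$\tau(f\log f)\le\frac{\tau(f^2)-1}{\ln2}=\frac1{\ln2}\sum_{W\in\mathcal W_U}g(W).$$

For uniformly random $U$, each $W\ne I$ lies in $\mathcal W_U$ with probability at most $|A_2|^{-2}\le4^{1-nR}$. At most $2^nd^{2un}$ strings have $|W|\le un$. With probability tending to one, none of them lies in $\mathcal W_U$.

By Markov's inequality, with probability at least $1/2$ the other strings contribute at most $2\cdot4^{1-nR}\mu^n2^{-nD_{\rm bin}(u\|w_0)}$. For large $n$, some $U$ has both properties. ∎

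### C. Random and scrambled states

We first record a calculation. Suppose that

$$Y=I+\sqrt\gamma\sum_{W\ne I}W\otimes x_W,\tag{18}$$

where the $x_W$ are Hermitian, orthonormal and orthogonal to $I$. Then $\chi_0=1$ and $\chi=(d^2-1)\gamma$. The identity $\sum_WWJW=d^2\tau(J)I$ gives

$$\mathcal K_1(J)=(1-\gamma/p)J+(\gamma/p)\,d^2\tau(J)I.\tag{19}$$

Thus (R2) holds for $p\ge\gamma$, and $\mathcal K_1$ is positive definite for $p>\gamma$. For $p=\gamma$,

$$R_1=w\log d,\qquad H_2-r_1=2w\log d-\log\mu.\tag{20}$$

**Theorem 5.** Fix $c>0$ and a power of two $d\ge d_0(c)$. Let $V:E'\to AB$ be a Haar-random isometry, and let $\rho_{AE}=\operatorname{Tr}_BV\Phi_{E'E}V^*$. Let $|E|\to\infty$ with $d|E|/|B|\to c$. With probability tending to one, $\rho_{AE}$ is regular, $R_c$ is at most a constant depending only on $c$, and

$$\begin{aligned}\mathcal E^{\rm dec}(R)&=\mathcal E_{\rm rc}(\log d-2R)&&\text{for }0<R\le\tfrac c{1+c}\log d-\tfrac12,\\ \mathcal E^{\rm dec}(R)&>\mathcal E_{\rm rc}(\log d-2R)&&\text{for }\tfrac c{1+c}\log d+\tfrac12\le R<\log d.\end{aligned}$$

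**Proof.** All limits are in probability, with $d$ fixed. We have $Y=\sum_WW\otimes z_W$, where $z_W=(V^*WV)^T$. The projection $VV^*$ has normalized trace tending to $\gamma=c/d^2$. It is asymptotically free from the operators on $A$ [15].

Compression by a free projection of trace $\gamma$ multiplies free cumulants of order $m$ by $\gamma^{m-1}$ [16, Lecture 14]. For centered variables, cumulants of order at most three equal moments. Thus, for nonidentity Pauli strings,

$$\tau(z_W)\to0,\qquad\tau(z_Wz_{W'})\to\gamma\,\delta_{WW'},\qquad\tau(z_Wz_{W'}z_{W''})\to\gamma^2\,\tau(W''W'W).$$

Consequently $Y_0\to I$ and $\chi\to c-\gamma$. With $p=2\gamma$, the map $\mathcal K_1$ converges to the positive definite map (19). This proves (R2).

After centering and symmetric orthonormalization of the $z_W$, each $N_{W'}$ converges to $\sqrt\gamma\,[\tau(W''W'W)]_{W,W''}$. This matrix has norm at most $\sqrt\gamma$. Hence $\kappa\le c$ with probability tending to one.

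To bound $Y$, write $V=G(G^*G)^{-1/2}$, where $G$ is a $d|B|\times|E|$ complex Gaussian matrix. Let $\tilde G$ be its rearrangement as a $d|E|\times|B|$ matrix. The extreme singular values of an $N\times M$ Gaussian matrix, with $N\ge M$ growing proportionally, are $\sqrt N\pm\sqrt M+o(\sqrt N)$ [17]. Therefore

$$\|Y\|\le\frac{d\,\|\tilde G\|^2}{s_{\min}(G)^2}\to\Big(\frac{1+\sqrt c}{1-\sqrt c/d}\Big)^2.$$

For large $d$, (R1) holds with $\lambda=\max\{5(1+\sqrt c)^2,\,2/c\}$, and $R_c\le\frac12\log\lambda$.

Finally, (7) gives

$$w\to w_\infty=\frac{c+\gamma}{1+c-\gamma}\in\Big(\frac c{1+c},1\Big),\qquad R_1\to\frac{w_\infty}2\log\frac{d^2+1}2>\frac c{1+c}\log d-\frac12.$$

Since $H_2-r_1=2R_1-\log\mu$, condition (R3) holds for large $d$. Also $w_0\to\frac{c-\gamma}{1+c-\gamma}<\frac c{1+c}$. Corollary 3 and Theorem 4 finish the proof. ∎

The same behavior can be combined with a prescribed family of Rényi entropies.

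**Proposition 6.** Let $\varrho_{A_0E_0}\ne\pi_{A_0}\otimes\varrho_{E_0}$ satisfy (2), where $A_0$ consists of qubits. Put $A=A_0A'$ and

$$\rho_{AE}=\mathbb E_U\ U(\varrho_{A_0E_0}\otimes\pi_{A'})U^*\otimes|U\rangle\langle U|,$$

where $U$ is a uniformly random Clifford unitary on $A$ and its label is part of $E$. For all sufficiently large $d$, this state is regular and $R_1>(1-1/\mu)\log d$. The number $\mu$ does not depend on $d$.

**Proof.** Neither $\|Y\|$ nor $\mu$ depends on $d$. Invariance under the Pauli and Clifford groups gives (18) with $\gamma=(\mu-1)/(d^2-1)$. So (R1) holds with a fixed $\lambda$, and (R2) holds with $p=\gamma$.

By Pauli invariance, $\tau(x_Wx_{W'}x_{W''})$ vanishes unless $WW'W''\propto I$. In that case $(U^*WU,U^*W'U)$ is, up to signs, uniform over at least $(d^2-1)(d^2/2-2)$ pairs. Only the $O(1)$ pairs supported on $A_0$ contribute. The moment is therefore $O(d^{-4}\gamma^{-3/2})=O(1/d)$.

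Each $N_W$ has at most one nonzero entry in each row and column, so $\kappa=O(1)$. Since $w>1-1/\mu$, equation (20) gives (R3) for large $d$ and the bound on $R_1$. ∎

This construction adds $\log|A'|$ to every $H_{1+s}$. Shifting any fixed $r$ by the same amount places it above $r_1$ for large $d$. Hence, among states satisfying (2), no achievability bound that depends only on the function $s\mapsto H_{1+s}-r$ can exceed (1).

## IV. Quantum state merging

The weighted rank of a merging protocol is bounded in terms of its net entanglement gain alone. Theorem 2 therefore applies however much entanglement is borrowed.

**Theorem 7.** For a regular state, the one-way merging exponent is $\mathcal E^{\rm merg}(r)=\frac12\mathcal E_{\rm rc}(r)$ whenever $r>r_1$. If $r_1<r<r_c$, then for all large $n$,

$$\tfrac1{400}\,2^{-n(H_2-r)}\le P_n(r)^2\le8\cdot2^{-n(H_2-r)}.$$

**Proof.** Consider a protocol with error $\epsilon$. Refine Alice's instrument into single Kraus operators, indexed by $j$. Let $p_j$ be the probability of outcome $j$, and let $\omega_j$ be the resulting state of her output and $E^n$. Outcomes with $p_j=0$ have zero Kraus operator, because $\rho_A$ is invertible, and can be dropped.

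The target state is pure, and Bob's operations do not change $\omega_j$. Hence

$$1-\epsilon^2\le\sum_jp_jF(\omega_j,\pi\otimes\rho_E^{\otimes n})^2\le F\Big(\bigoplus_jp_j\omega_j,\ \bigoplus_jp_j\,\pi\otimes\rho_E^{\otimes n}\Big).$$

Let $\mathcal T$ append $\pi_{K_0}$, apply the instrument and record $j$. Each block of $\mathcal T$ has Kraus rank at most $K_0$. With the weights $t_j=p_j/K_1$, we get $\operatorname{rk}\mathcal T\le K_0/K_1\le2^{-nr}$.

Theorem 2 now gives the lower bound. The upper bound follows from (4) and (5). The range $r\ge r_c$ is covered by (6). ∎

**Corollary 8.** Let $d\ge2^{26}$ and

$$\rho_{AE}=\frac1{2(d^2-1)}\sum_{W\ne I}\sum_\pm\frac{I\pm W}d\otimes|W,\pm\rangle\langle W,\pm|.$$

Then the one-way merging exponent satisfies

$$\mathcal E^{\rm merg}(r)=\tfrac12(\log d-1-r)\qquad\text{for all }0\le r<\log d-1,$$

although $\mathcal E_{\rm sp}(r)=\infty$ at all these rates. For $r<-1$, the exponent lies strictly above this line.

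**Proof.** Here $H_{1+s}=r_c=\log d-1$ for all $s$. Equation (18) holds with $\gamma=1/(d^2-1)$ and

$$x_W=\gamma^{-1/2}\big(|W,+\rangle\langle W,+|-|W,-\rangle\langle W,-|\big).$$

All third moments vanish, so $\kappa=0$. Take $\lambda=2$ and $p=\gamma$. Then $w=(1+\gamma)/2$ and $r_1=-\gamma\log d<0$. By (20), condition (R3) reads $w\log d>13$, which holds. Theorem 7 gives the first claim. Theorem 4 and (5) give the last. ∎

## V. Entanglement distillation and quantum communication

In communication, the sender chooses the input and the environment may end in any state. Theorem 2 then no longer applies. Instead, we compare the given channel with another that has the same collision entropy and a much lower critical rate.

Consider a finite ensemble $\{q_y,Y_y\}$ of positive semidefinite diagonal matrices with $\tau(Y_y)=1$ and $\sum_yq_yY_y=I$. Assume it is invariant under bit flips. It defines a channel and its complement,

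$$\mathcal N(\rho)=\sum_yq_y\sqrt{Y_y}\,\rho\sqrt{Y_y}\otimes|y\rangle\langle y|,\qquad\mathcal N^c(\rho)=\sum_yq_y\operatorname{Tr}(\rho Y_y)\,|y\rangle\langle y|.$$

The quantities in (1) and (3) now refer to $\rho_{AE}=\mathcal N^c(\Phi)$, for which $Y=\bigoplus_yY_y$.

Let $\mathcal E^{\mathsf t}(\mathcal N,r)$ be the purified-distance exponent of a task $\mathsf t$ at rate $r>0$. The tasks are subspace transmission, entanglement transmission and entanglement generation, each with or without forward classical communication. We also include one-way distillation from $\mathcal N(\Phi)$. Any protocol for these tasks yields an unassisted entanglement generation protocol with no larger error [18, Lemma 14.6].

The results of [1] give

$$\tfrac12\mathcal E_{\rm rc}(r)\le\mathcal E^{\mathsf t}(\mathcal N,r)\le\tfrac12\mathcal E_{\rm sp}(r).\tag{21}$$

The lower bound is [1, Theorems 11 and 14] for a maximally entangled input. For the upper bound, note that $\mathcal N$ is Pauli covariant. Corollary 15 of [1] then bounds the exponent by

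$$\tfrac12\sup_{s>0}s\Big(\min_{\sigma\in{\rm PPT}}D_{1/(1+s)}(\mathcal N(\Phi)\|\sigma)-r\Big),$$

where $D_\alpha$ is the Petz divergence. The separable state proportional to $\sum_{x,y}q_y\langle x|Y_y|x\rangle^{1+s}|x,x,y\rangle\langle x,x,y|$ gives the value $H_{1+s}$.

Let $d=2^j$ and $L=2^k\ge2$, with $d\ge L^3$. The channel $\mathcal N_{d,L}$ acts on $j$ qubits as follows:

- With probability $1/d$, it measures all qubits in the computational basis.
- Otherwise, it measures $k$ uniformly random, linearly independent parities of the qubits.

Bob receives the post-measurement state, the choice of measurement and its outcome. For this channel,

$$sH_{1+s}=s\log d-\log\big((1-1/d)L^s+d^{s-1}\big).$$

**Theorem 9.** Fix $L$ and let $d$ be sufficiently large. The critical rate of $\mathcal N_{d,L}$ is $r_c=\frac L{L+1}\log d+O_L(1)$. There is a rate $r'=\frac1{L+1}\log d+O_L(1)$ such that, for every task above,

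$$\mathcal E^{\mathsf t}(\mathcal N_{d,L},r)=\tfrac12\mathcal E_{\rm rc}(r)\qquad\text{for all }r\ge r'.$$

We first construct the comparison channel. Put $X_x=d|x\rangle\langle x|-I$. Say that an ensemble $Y=I+X$ has *parameters* $(a,b)$ if

$$\mathbb E X=0,\qquad\mathbb EX^{\otimes2}=a\,\mathbb E_xX_x^{\otimes2},\qquad\mathbb EX^{\otimes3}=b\,\mathbb E_xX_x^{\otimes3},$$

where $x$ is uniform. The full measurement has parameters $(1,1)$, and the trivial measurement has $(0,0)$. The noisy measurement $X=\theta X_x$ has $(\theta^2,\theta^3)$.

For the parity measurement, $X=\sum_{u\in\mathcal C\setminus0}(-1)^{u\cdot x}Z^u$. Here $\mathcal C$ is a uniformly random $k$-dimensional subspace of $\mathbb F_2^j$, the vector $x$ is uniform, and $Z^u$ is a diagonal Pauli string. Its parameters are the probabilities that $\mathcal C$ contains one, respectively two, given independent vectors:

$$a=\frac{L-1}{d-1},\qquad b=\frac{(L-1)(L-2)}{(d-1)(d-2)}.$$

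Averaging over the two branches of $\mathcal N_{d,L}$ gives

$$\bar a=\frac Ld,\qquad\bar b=\frac1d\Big(1+\frac{(L-1)(L-2)}{d-2}\Big).$$

Set $\theta=\bar b/\bar a\in[1/L,1]$ and $e=\bar a/\theta^2\le L^3/d\le1$. Let $\mathcal N'$ perform the noisy measurement with probability $e$ and the trivial measurement otherwise, and record the branch. Its average parameters are also $(\bar a,\bar b)$.

For states $\omega$ and $\sigma$, define

$$\mathcal G(\omega,\sigma)=\sup_{\xi=\xi^*}\big\{2\operatorname{Tr}\xi(\omega-\sigma)-\operatorname{Tr}\xi^2(\omega+\sigma)\big\}.\tag{22}$$

**Lemma 10.** For all states $\omega,\sigma$ on $A$ and an arbitrary reference system,

$$\mathcal G\big(\mathcal N'^c(\omega),\mathcal N'^c(\sigma)\big)\le\mathcal G\big(\mathcal N_{d,L}^c(\omega),\mathcal N_{d,L}^c(\sigma)\big).$$

**Proof.** Put $\Delta(Y)=\operatorname{Tr}_A[Y(\omega-\sigma)]$ and $\Sigma(Y)=\operatorname{Tr}_A[Y(\omega+\sigma)]$. Pinching a test in the outcome basis does not decrease its value in (22). We may therefore use families $\xi_y$ of Hermitian operators on the reference, with value

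$$\mathbb E_y\big[2\operatorname{Tr}\xi_y\Delta(Y_y)-\operatorname{Tr}\xi_y^2\Sigma(Y_y)\big].$$

Take a test for $\mathcal N'^c$. It consists of $\xi_\varnothing$ on the trivial branch and operators $\xi_x$ on the noisy branch. Let $\bar\xi=\mathbb E_x\xi_x$ and $C=(\bar\xi-\xi_\varnothing)/\theta^2$. The $X_x$ span the traceless diagonal matrices, and their only linear relation is $\sum_xX_x=0$. So there is a linear map $\mathcal L$ with $\mathcal L(\theta X_x)=\xi_x-\bar\xi$.

On a branch with parameters $(a,b)$, consider the test $\xi_\varnothing+tC+\mathcal L(X)$ with $t$ real. Its value is the expectation of a cubic polynomial in $X$. Expanding shows that the value is

$$v_0+v_1t+v_2a+v_3ta+v_4b-t^2\operatorname{Tr}C^2\Sigma(I),\tag{23}$$

where the $v_i$ depend neither on the branch nor on $t$.

The original test corresponds to $t=a$ on both branches of $\mathcal N'$. Averaged over these branches, it has

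$$\mathbb Et=\bar a,\qquad\mathbb E\,ta=\mathbb Et^2=\bar a^2+V',\qquad\text{where }V'=\bar b^2/\bar a-\bar a^2\ge0.$$

Let $V>0$ be the variance of $a$ over the branches of $\mathcal N_{d,L}$. Both branches satisfy $0\le b\le a^{3/2}$. Cauchy–Schwarz gives $\bar b^2\le\bar a\,\mathbb Ea^2$, and so $V'\le V$.

On these branches, choose $t=\bar a+(V'/V)(a-\bar a)$. Then

$$\mathbb Et=\bar a,\qquad\mathbb E\,ta=\bar a^2+V',\qquad\mathbb Et^2=\bar a^2+V'^2/V\le\bar a^2+V'.$$

Since $\operatorname{Tr}C^2\Sigma(I)\ge0$, equation (23) shows that this test for $\mathcal N_{d,L}^c$ has at least the value of the original test. ∎

**Proof of Theorem 9.** For $u\in[0,1]$, let $\mathcal N_u$ apply $\mathcal N'$ with probability $u$ and $\mathcal N_{d,L}$ otherwise, and record the choice. The quantity $\mathcal G$ is affine under such recorded mixtures. So Lemma 10 also holds with $\mathcal N_u$ in place of $\mathcal N'$. Replacing one copy at a time extends it to tensor powers.

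By Uhlmann's theorem, the best entanglement generation error for a channel $\mathcal N$ and pure input $\Psi_{MA^n}$ is

$$\min_\sigma P\big((\mathcal N^c)^{\otimes n}(\Psi),\,\pi_M\otimes\sigma\big).$$

Suppose this error is $\epsilon$ for $\mathcal N_0=\mathcal N_{d,L}$. Let $P_u$, $F_u$ and $\mathcal G_u$ refer to the images of $\Psi$ and $\pi_M\otimes\Psi_{A^n}$ under $(\mathcal N_u^c)^{\otimes n}$. The triangle inequality gives $P_0\le2\epsilon$. By Lemmas 10 and 11,

$$P_u^2\le2(1-F_u)\le\mathcal G_u\le\mathcal G_0\le4(1-F_0)\le4P_0^2\le16\epsilon^2.$$

The same input therefore has error at most $4\epsilon$ over $\mathcal N_u$. It follows that the upper bound in (21) for $\mathcal N_u$ is also an upper bound for $\mathcal N_{d,L}$.

All the $\mathcal N_u$ have the same $\mu=1+(d-1)L/d$, and hence the same $H_2$. By (3), their critical rates depend affinely on $u$. For $\mathcal N_{d,L}$,

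$$\tau(Y^2\log Y)=\log d+(1-1/d)L\log L.$$

For $\mathcal N'$, writing $y_+=1+\theta(d-1)$,

$$\tau(Y^2\log Y)=e\Big[\frac{y_+^2}d\log y_++\Big(1-\frac1d\Big)(1-\theta)^2\log(1-\theta)\Big]=L\log d+O_L(1).$$

These formulas give the stated values of $r_c$ and of the critical rate $r'$ of $\mathcal N'$.

If $r'\le r\le r_c$, choose $u$ so that $\mathcal N_u$ has critical rate exactly $r$. Its upper bound in (21) is then $\frac12(H_2-r)$, which equals the lower bound for $\mathcal N_{d,L}$. If $r\ge r_c$, the two bounds in (21) already agree. ∎

## VI. Conclusion and Discussion

The restriction $s\le1$ in the exponents of [1] cannot be relaxed in general for decoupling or for the one-way tasks considered here. For random high-dimensional Choi states, their decoupling exponent stays optimal until the discard rate is within half a qubit of $\frac c{1+c}\log d$. One qubit later, removing low-weight Pauli operators improves it. For these states combinatorial effects do occur, as [1] asked, but they begin far from the critical rate.

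The results have several limits. Theorem 2 needs the commutation condition (2), and our examples need large dimension. We have not optimized the constants. The converses for merging, distillation and communication concern protocols without backward communication. Finally, we do not determine the exact exponent inside the one-qubit window or beyond the expurgation threshold.

## Appendix: Auxiliary Lemmas

**Lemma 11.** For states $\omega$ and $\sigma$ with fidelity $F$, we have $2(1-F)\le\mathcal G(\omega,\sigma)\le4(1-F)$. Consequently, for every Hermitian $\xi$,

$$[\operatorname{Tr}\xi(\omega-\sigma)]^2\le4(1-F)\operatorname{Tr}\xi^2(\omega+\sigma).$$

**Proof.** Fix an eigenbasis for $\xi$, and let $p$ and $q$ be the diagonals of $\omega$ and $\sigma$ in that basis. Optimizing the eigenvalues in (22) gives $\sum_i(p_i-q_i)^2/(p_i+q_i)$. This lies between $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ and twice that quantity. The minimum of $\sum_i\sqrt{p_iq_i}$ over bases is $F$ [19], which proves the first claim. The second follows by optimizing over real multiples of $\xi$. ∎

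**Lemma 12.** Let $Z_i$ be Hermitian $D\times D$ matrices such that $q(J)=\sum_i\tau(J^*Z_iJZ_i)$ is positive semidefinite. For completely positive maps into a tracial algebra, put $\langle\Gamma,\Gamma'\rangle=\sum_i\tau(\Gamma(Z_i)\Gamma'(Z_i))$. Then $\langle\Gamma,\Gamma'\rangle\ge0$. If $\Gamma\ne0$ and $\tau(\Gamma(Z))=\tau(GZ)$ for all $Z$, then

$$\langle\Gamma,\Gamma\rangle\ge\frac{q(G)}{D\operatorname{rk}\Gamma}.$$

**Proof.** Let $K_{jk}$ and $K'_{jl}$ be minimal Kraus families for the two maps in block $j$. Cyclicity of the trace gives

$$\langle\Gamma,\Gamma'\rangle=D\sum_jt_j\sum_{k,l}q(K_{jk}^*K'_{jl})\ge0.$$

For $\Gamma'=\Gamma$, keep only the terms with $k=l$. Their weights $t_j$ sum to $\operatorname{rk}\Gamma$, and $G=D\sum_{j,k}t_jK_{jk}^*K_{jk}$. Convexity of $q$ gives the claim. ∎

**Lemma 13.** Let $\xi=\sum_{|\mathbf a|\le\ell_0}\alpha_{\mathbf a}\otimes x_{\mathbf a}$ and $h=\sum_{\mathbf a}c_{\mathbf a}\otimes x_{\mathbf a}$, where $\mathbf a\in\{0,\dots,k\}^\ell$ and the coefficients are Hermitian elements of a tracial algebra $\mathcal M$. If $\sum_{\mathbf a}\alpha_{\mathbf a}^2\le\beta$, then

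$$|\tau(\xi^2h)|\le4^\ell\big(\beta\max\{d,\kappa\}^{\ell_0}\big)^{1/2}\|\xi\|_2\|h\|_2.$$

**Proof.** Let $T_b=[\tau(x_ax_bx_c)]_{a,c=0}^k$. Then $T_0=I$, and for $b\ge1$,

$$T_b=|b\rangle\langle0|+|0\rangle\langle b|+N_b.$$

View the coefficient families of $\xi$ and $h$ as vectors in $L^2(\mathcal M)\otimes(\mathbb C^{k+1})^{\otimes\ell}$. Their norms are $\|\xi\|_2$ and $\|h\|_2$. The number $\tau(\xi^2h)$ is the matrix element of $\sum_{\mathbf b}\alpha_{\mathbf b}\otimes T_{\mathbf b}$ between them. It suffices to bound the norm of this operator.

Split it into at most $4^\ell$ pieces, according to whether each site carries $I$, $|b\rangle\langle0|$, $|0\rangle\langle b|$ or $N_b$. Consider a piece $\sum_{\mathbf b}\alpha_{\mathbf b}\otimes s_{\mathbf b}$ with $i_1$, $i_2$ and $i_3$ sites of the last three kinds. Then $i_1+i_2+i_3\le\ell_0$, and

$$\Big\|\sum_{\mathbf b}s_{\mathbf b}^*s_{\mathbf b}\Big\|=k^{i_1}\kappa^{i_3},\qquad\Big\|\sum_{\mathbf b}s_{\mathbf b}s_{\mathbf b}^*\Big\|=k^{i_2}\kappa^{i_3}.$$

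Apply the operator Cauchy–Schwarz inequality to the piece and to its adjoint. Since $k<d^2$, the squared norm of the piece is at most

$$\beta\,k^{\min\{i_1,i_2\}}\kappa^{i_3}\le\beta\,d^{\,i_1+i_2}\kappa^{i_3}\le\beta\max\{d,\kappa\}^{\ell_0}.$$

Summing over the pieces proves the lemma. ∎
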